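# Understanding the role of depth in importance-weighted margin bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of Xu, Ye and Ruan (2021) controls the target error of a depth-$H$ homogeneous network by its importance-weighted margin loss. We show that, for every nonlinear activation it covers, its complexity term is exponential in $H$ as soon as the network fits one point of each class. We then determine the correct term, up to a constant factor in the exponent. For the activation $\max(z,az)$ there is a transition at $a=1/3$. Above this slope, networks whose margin is a fixed fraction of the largest possible one satisfy a bound that is independent of depth and width. At and below it, the price of depth is $e^{\Theta(\sqrt H)}$. Our upper and lower bounds match uniformly through the transition.

## 1 Introduction

Importance weighting transfers a risk estimate from a source distribution to a target distribution, at a cost governed by the second moment of the weights (Cortes et al., 2010). For deep learning, Xu et al. (2021), building on Wei et al. (2019), argue in two steps. Weakly regularized training maximizes the normalized margin whatever the weights, and the normalized margin controls the target error. The second step is their main theorem.

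That theorem rests on the product of the Frobenius norms of the layers, multiplied by $\sqrt H$ (Golowich et al., 2018). Sellke (2023) often removes the factor $\sqrt H$, but keeps the product. Bartlett et al. (2017), Neyshabur et al. (2018) and Shamir (2026) use the product of spectral norms, the last without any dependence on width. Nagarajan and Kolter (2019) and Wei and Ma (2020) avoid norm products by measuring additional stability properties of the trained network. A separate line of work shows that norm minimization favors low rank at large depth (Timor et al., 2023; Jacot, 2023).

These results do not determine what the normalized margin itself guarantees at large depth. Norm products are attained by chains of single neurons, but a classifier must carry two signs through every layer. We compute the cost of doing so, and show that a network with little norm to spare is stable at the points it classifies confidently. Our contributions are the following.

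- We find the largest normalized margin of a classifier, up to a constant, for every homogeneous activation.
- We replace the complexity term of Xu et al. by one that is exponentially smaller for deep networks near this margin. It is free of depth when $a>1/3$.
- We prove a matching lower bound, which shows in particular that the threshold $1/3$ is exact.

Section 2 gives the setting. Sections 3 and 4 treat the margin and the generalization bound, and Section 5 applies them to weighted training. The proofs are in the appendix.

## 2 Preliminaries

The sample $(x_i,y_i)_{i=1}^n$ is i.i.d. from the source distribution $P_s$, with $y\in\{\pm1\}$ and $\|x\|\le C$. The target distribution $P_t$ has the same law of $y$ given $x$, and density ratio $\eta(x)$. We write $D=\mathbb E_{P_s}\eta^2-1<\infty$ for the $\chi^2$-divergence. For $H\ge2$ and arbitrary widths, let
$$f^{\rm NN}(\theta,x)=W_H\sigma(W_{H-1}\cdots\sigma(W_1x)),\qquad \|\theta\|^2=\sum_k\|W_k\|_F^2,\qquad \bar f=f^{\rm NN}(\theta/\|\theta\|,\cdot).$$

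**Activations.** Xu et al. allow any 1-Lipschitz, positively homogeneous $\sigma$. After changing signs of weights and rescaling the output, a nonzero such activation is $\sigma(z)=\max(z,az)$ with $|a|\le1$. This includes ReLU, leaky ReLU and the absolute value. The case $a=1$ gives linear predictors, and we exclude it. We fix any $\bar a<1$ and take $a\in[-1,\bar a]$. All unspecified constants depend on $\bar a$ only.

**The existing bound.** Theorem 1 of Xu et al. bounds $P_t(y\bar f(x)\le0)$ by a confidence term plus
$$\underbrace{\frac1n\sum_{i=1}^n\eta(x_i)\,\mathbf I\big(y_i\bar f(x_i)<\gamma\big)}_{\rm (I)}+\underbrace{\frac{C}{\gamma H^{(H-1)/2}}\sqrt{\frac{1+D}{n}}}_{\rm (II)} .$$
We use one assumption.

- **A1.** On the ball of radius $C$, the function $\bar f$ takes a value $\ge\gamma$ and a value $\le-\gamma$.

A1 holds when one training point of each class has margin $\gamma$. If it fails, (I) counts an entire class, and is then at least the weighted training error of a constant classifier. We ask two questions.

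- **Q1.** How large can $\gamma$ be under A1?
- **Q2.** What is the correct complexity term in place of (II)?

## 3 Largest margin for nonlinear predictors

Define
$$\kappa=\begin{cases}3-1/a,&a>1/3,\\0,&a\le1/3,\end{cases}\qquad r=2-\frac{\kappa^2}4\in(1,2],\qquad \rho=\frac{\gamma\,(rH)^{H/2}}{C}.$$
We call $\rho$ the *relative margin*. A network has relative margin $\rho$ on a labeled set if $y\bar f(x)\ge\gamma$ throughout that set.

**Proposition 1.**

1. *A1 implies $\rho\le2\sqrt2$.*
2. *Suppose a network of depth $H_0\ge2$ has relative margin $\rho_0$ on a labeled set. For every $H\ge H_0+2$, it can be extended by layers of width two to a network of depth $H$ with relative margin $\rho_0/5$ on that set.*

The largest margin therefore has order $C(rH)^{-H/2}$, and on a fixed separable problem the attainable $\rho$ does not decay with depth. In this notation,
$${\rm (II)}=\frac{\sqrt H\,r^{H/2}}{\rho}\sqrt{\frac{1+D}n}.$$
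So under A1 the existing bound is vacuous unless $n\ge r^H/8$, for every data set. Removing $\sqrt H$ would not change this.

## 4 Generalization for nonlinear predictors

Put
$$\mathcal E=\log(8/\rho),\qquad \mathcal X=\mathcal E+\min\Big\{\sqrt{H\mathcal E},\ \frac{\mathcal E}{\kappa}\Big\},$$
with $\mathcal E/0=\infty$. Under A1 we have $\mathcal E>1$.

### 4.1 Depth disappears from the bound above slope 1/3

**Theorem 1.** *With probability at least $1-\delta$, every network of depth $H$ and every $\gamma>0$ satisfying A1 obey*
$$P_t\big(y\bar f(x)\le0\big)\le{\rm (I)}+\left(\min\Big\{e^{c\mathcal X},\ \frac{c\sqrt H\,r^{H/2}}{\rho}\Big\}+2\sqrt{\log\tfrac1\delta}\right)\sqrt{\frac{1+D}{n}} .$$

The second entry of the minimum recovers (II) up to a constant. The first entry is the improvement. Our confidence term has a factor $\sqrt{1+D}$ that is absent from the statement of Xu et al.; Appendix A.3 shows that the dependence on $D$ cannot be omitted. We make two observations.

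**1.** For $a>1/3$, the complexity factor is at most $(8/\rho)^{3c/\kappa}$ at every depth. At $a=1/2$, for example, the old factor exceeds $(7/4)^{H/2}/3$. Spectral norm products do not give this result either. The repeated layer in Proposition 1 leaves the function unchanged but has spectral norm above one, about $1.31$ at $a=1/2$.

**2.** The threshold comes from comparing two costs. Carrying two signs costs squared norm $r$ per layer. Preserving the area spanned by two nearby hidden vectors costs $2$. When $r<2$, a network of nearly largest margin cannot afford to preserve area. Its confident points collapse toward two rays within $O(\mathcal E/\kappa^2)$ layers, and the remaining layers cannot change their labels.

### 4.2 The exponent and the threshold are sharp

**Theorem 2.** *There are constants $c',\rho_1>0$ with the following property. Let $H\ge8$, $0<\rho\le\rho_1$, $n\ge1$ and $D_0\ge0$. There exist $P_s,P_t$ with $C=1$ and $D\le D_0$, whose common support is linearly separable with margin $1/2$, such that with probability at least $3/4$ some network of depth $H$ and width three satisfies A1, has ${\rm(I)}=0$, and has*
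$$P_t\big(y\bar f(x)\le0\big)\ge c'\min\Big\{1,\ e^{c'\mathcal X}\sqrt{\frac{D_0}n}+\frac{e^{2c'\mathcal X}}n\Big\}.$$

For $D_0\ge1$, this matches Theorem 1 in $n$, in the divergence, and in $\mathcal X$ up to the constant in the exponent. For $a\le1/3$, it rules out a depth-free bound even without distribution shift.

## 5 Extension

**What does weighted training guarantee at large depth?** Suppose a network of depth $H_0$ has relative margin $\rho_0$ on the support of $P_s$. Take any architecture that contains its extension from Proposition 1. Let $\theta(\mathbf w)$, trained with weights $\mathbf w$, attain at least half of the best normalized training margin. By Proposition 3 of Xu et al., this is the behavior of the minimizer of the weighted risk under sufficiently weak regularization, for any bounded positive weights.

If both labels occur in the sample, Theorem 1 applies with $\rho=\rho_0/10$ and ${\rm (I)}=0$. For $a>1/3$, the target error is then at most
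$$\Big((80/\rho_0)^{3c/\kappa}+2\sqrt{\log(1/\delta)}\Big)\sqrt{(1+D)/n},$$
independently of the depth, the width and $\mathbf w$.

## 6 Discussion

We have determined how depth, activation and normalized margin enter the importance-weighted bound, up to a constant in the exponent. That constant is not optimized, so the gain concerns large depth. Three questions remain. What is the exact constant? Does the exact maximum-margin network generalize better than the worst network of nearly maximal margin, which is what Theorem 2 considers? How do biases change the threshold?

## A Appendix

We rescale so that $C=1$ and put $f=(rH)^{H/2}\bar f$, so the margin $\gamma$ becomes $\rho$. By AM–GM, a unit parameter vector has $\prod_k\|W_k\|_F\le H^{-H/2}$. By homogeneity, $f$ is therefore computed by matrices with $\|W_k\|_F^2\le r$, and we work with these. Write $h_0(x)=x$ and $h_k=\sigma(W_kh_{k-1})$, so that $f=W_Hh_{H-1}$.

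### A.1 Supplementary material for Section 3

#### A.1.1 The cost of one layer

Let $\tau(t)=t$ for $t\le0$, and $\tau(t)=\max(a,0)\,t$ for $t\ge0$.

**Lemma A.1.** *If $\|z-z'\|=m(1+t)$ and $\|z+z'\|=m(1-t)$, then*
$$\|\sigma(z)-\sigma(z')\|\le m(1+\tau(t)),\qquad \|\sigma(z)-\sigma(z')\|+\|\sigma(z)+\sigma(z')\|\le2m .$$

*Proof.* Put $p=|z-z'|$ and $q=|z+z'|$, coordinatewise. In every coordinate,
$$|\sigma(z)-\sigma(z')|\le\tfrac{1+a}2p+\tfrac{1-a}2\min(p,q),\qquad |\sigma(z)+\sigma(z')|\le\tfrac{1+a}2q+\tfrac{1-a}2\max(p,q).$$
For entries of equal sign this holds because $p\le q$. For entries of opposite sign and magnitudes $b\ge b'$, the right sides are $b\pm ab'$. The left sides are $b\pm ab'$ or $|b'\pm ab|$, and $(b\pm ab')^2-(b'\pm ab)^2=(1-a^2)(b^2-b'^2)\ge0$.

Now $\|\min(p,q)\|\le\min(\|p\|,\|q\|)$, which gives the first claim. Together with $\|\min(p,q)\|^2+\|\max(p,q)\|^2=\|p\|^2+\|q\|^2$, it also gives $\|\min(p,q)\|+\|\max(p,q)\|\le\|p\|+\|q\|$. The second claim follows. ∎

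Define
$$J(s,t)=\Big(\frac{1+t}{1+s}\Big)^2+\Big(\frac{1-t}{1-s}\Big)^2,\qquad \Omega=\{(s,t):|t|\le1,\ -1<s\le\tau(t)\}.$$
If $\kappa=0$, let $s_*=t_*=0$. Otherwise let $s_*=\sqrt{(3a-1)/(3-a)}$ and $t_*=s_*/a$, so that $1-t_*^2=(1-a)^3/(a^2(3-a))>0$.

**Lemma A.2.**

1. *$J\ge r$ on $\Omega$, with equality at $(s_*,t_*)$.*
2. *Let $\kappa>0$ and let $\zeta>0$ be sufficiently small. If $(s,t)\in\Omega$ and $J(s,t)\le r+\zeta^2\kappa^2$, then $s=s_*(1+O(\zeta))$ and $t=t_*(1+O(\zeta))$.*
3. *Given finitely many points of $\Omega$, sort their first and second coordinates separately. The resulting pairs lie in $\Omega$. They minimize the product of the values of $J$ among all matchings of first to second coordinates.*

*Proof.* If $s\le0$, then $st\le s^2$, so
$$J\ge\tfrac12\Big(\frac{1+t}{1+s}+\frac{1-t}{1-s}\Big)^2=2\Big(\frac{1-st}{1-s^2}\Big)^2\ge2 .$$
If $s>0$, then $a>0$ and $t/s\ge1/a$. With $\xi=s(t-s)/(1-s^2)>0$, expansion gives $J=2-2(3-t/s)\xi+4\xi^2$. This is at least $2$ when $a\le1/3$. When $a>1/3$,
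$$J-r=2(t/s-1/a)\,\xi+4(\xi-\kappa/4)^2 .$$
Both terms are nonnegative and vanish at $(s_*,t_*)$, proving part 1.

In part 2, $\zeta\le1/4$ forces $J<2$, hence $s>0$. The last display gives $|\xi-\kappa/4|\le\zeta\kappa/2$ and $0\le t/s-1/a\le4\zeta^2\kappa$. Now use $s^2/(1-s^2)=\xi/(t/s-1)$.

Part 3 is the classical exchange argument for Monge costs. The sorted pairs lie in $\Omega$ because $\tau$ is nondecreasing. For $s\le s'$ and $t\le t'$, the difference $J(s,t)J(s',t')-J(s,t')J(s',t)$ equals
$$\Big[\tfrac1{(1+s)^2(1-s')^2}-\tfrac1{(1+s')^2(1-s)^2}\Big]\Big[(1+t)^2(1-t')^2-(1+t')^2(1-t)^2\Big]\le0 .$$
So removing an inversion never increases the product. ∎

#### A.1.2 Following two inputs through the network

For nonzero vectors $u,v$, set
$$N=\sqrt{\|u\|\|v\|},\quad X=\sqrt{2N^2-2\langle u,v\rangle},\quad Y=\sqrt{2N^2+2\langle u,v\rangle},\quad \ell=\tfrac12\log\frac{\|v\|}{\|u\|}.$$
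The first three are invariant under $(u,v)\mapsto(bu,v/b)$ for $b>0$. When the pair is *balanced* in this way to equal norms, $X=\|v-u\|$ and $Y=\|v+u\|$. In general, $X^2$ and $Y^2$ equal $\|v\mp u\|^2-(\|u\|-\|v\|)^2$. Since $\|v\mp u\|\le\|u\|+\|v\|$, we get
$$X\cosh\ell\le\|v-u\|,\qquad Y\cosh\ell\le\|v+u\|. \tag{A.1}$$

A *separated pair* consists of $u_k=h_k(x_-)$ and $v_k=h_k(x_+)$, where $\|x_\pm\|\le1$ and $\pm f(x_\pm)\ge\rho$. Let $N_k,X_k,Y_k,\ell_k$ be its parameters. The vectors are nonzero and $X_k>0$, since the outputs have opposite signs. Applying $W_H$ to the balanced pair shows that
$$X_{H-1}\ge2\rho/\sqrt r\ge\rho. \tag{A.2}$$

For $1\le k<H$, write the parameters $X,Y$ of $(W_ku_{k-1},W_kv_{k-1})$ as $m_k(1+t_k)$ and $m_k(1-t_k)$. Let $\mu_k$ and $\nu_k$ be the changes in $\ell$ caused by $W_k$ and by the following activation. Put $M_k=m_k/\cosh\nu_k$. Apply Lemma A.1 to the balanced preactivations, and then (A.1). This gives $s_k$ with
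$$(s_k,t_k)\in\Omega,\qquad X_k=M_k(1+s_k),\qquad Y_k\le M_k(1-s_k).$$
From $X^2+Y^2=4N^2$ we also obtain
$$N_k\le M_k\le m_k\le\sqrt{2r}\,N_{k-1}. \tag{A.3}$$

For $2\le k<H$, define
$$\alpha_k=\frac{m_k(1+t_k)}{M_{k-1}(1+s_{k-1})},\qquad \beta_k=\frac{m_k(1-t_k)}{M_{k-1}(1-s_{k-1})}.$$
Let $p,q$ be the unit vectors along the difference and the sum of the balanced pair at layer $k-1$, with $q=0$ if the sum vanishes. They are orthogonal, and (A.1) gives
$$\alpha_k\cosh\mu_k\le\|W_kp\|,\qquad \beta_k\cosh\mu_k\le\|W_kq\|. \tag{A.4}$$
Hence $\alpha_k^2+\beta_k^2=re^{-2d_k}$ for some $d_k\ge\log\cosh\mu_k$. With $\Delta_k=d_k+\log\cosh\nu_k\ge0$, this says
$$M_k^2=M_{k-1}^2\,\frac{r\,e^{-2\Delta_k}}{J(s_{k-1},t_k)}.$$

For $1\le i\le j<H$, let
$$\Sigma_{ij}=\log\Big(r^{-(j-i+2)}\,J(0,t_i)\,J(s_j,1)\prod_{k=i+1}^jJ(s_{k-1},t_k)\Big).$$
Lemma A.2, applied to $(0,1),(s_i,t_i),\dots,(s_j,t_j)$, shows that $\Sigma_{ij}\ge0$. Since $X_j^2=4M_j^2/J(s_j,1)$ and $J(0,t_i)\le4$, telescoping yields
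$$X_j\le\frac{4M_i}r\exp\Big(-\tfrac12\Sigma_{ij}-\sum_{k=i+1}^j\Delta_k\Big). \tag{A.5}$$
Combine this with (A.2), (A.3), $N_0\le1$ and $X_j\le2N_j$. For $0\le i\le j<H$ we obtain
$$X_j\le8N_i,\qquad N_i\ge\rho/8,\qquad \tfrac12\Sigma_{1,H-1}+\sum_{k=2}^{H-1}\Delta_k\le\mathcal E. \tag{A.6}$$

#### A.1.3 Proof of Proposition 1

By (A.2), (A.5) and $M_1\le\sqrt{2r}$, we have $2\rho/\sqrt r\le4\sqrt{2/r}$. This is part 1.

For part 2, we add $j\ge2$ layers without changing the function $g$, while multiplying the product of Frobenius norms by at most $5r^{j/2}$. Equalizing the layer norms then proves the claim. Let $w$ be the old output row.

If $a\le0$, hidden vectors are nonnegative. Replace $w$ by its positive and negative parts as two rows. Then append $j-1$ identity matrices and the row $(1,-1)$. The factor is $2^{j/2}$. Timor et al. (2023) use such a pair of chains for ReLU.

If $a>0$, replace $w$ by the rows $w$ and $-w$. The new hidden vector is $|g|(1,-a)$ or $|g|(-a,1)$, according to the sign of $g$. Let $S(s,t)$ have eigenvectors $(1,-1)$ and $(1,1)$, with eigenvalues $\frac{1+t}{1+s}$ and $\frac{1-t}{1-s}$. It maps $(1,-s)$ to $(1,-t)$ and $(-s,1)$ to $(-t,1)$, and $\|S(s,t)\|_F^2=J(s,t)$.

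Append $S(a,t_*)$, then $j-2$ copies of $S(s_*,t_*)$, and finally the row $(1,-1)/(1+s_*)$. Since $s_*=at_*$, the output is $g$. The formula for $t_*$ gives $(1-t_*)/(1-a)\le3/2$, so $J(a,t_*)\le25/4$. The factor is thus at most $5r^{j/2}$. ∎

### A.2 Supplementary material for Section 4.1

We first show that the hidden norms of confident points are moderate. We then show that their labels can be read off at an early layer, and finally we compress the network up to that layer.

#### A.2.1 Structure of confident trajectories

Fix a separated pair. We have $\operatorname{arccosh}(e^z)\le z+\sqrt{2z}$, and therefore $|\ell_k-\ell_{k-1}|\le|\mu_k|+|\nu_k|\le\Delta_k+2\sqrt{\Delta_k}$. By (A.6), every $\mathcal B\subseteq\{2,\dots,H-1\}$ satisfies
$$\sum_{k\in\mathcal B}|\ell_k-\ell_{k-1}|\le\mathcal E+2\sqrt{|\mathcal B|\mathcal E}. \tag{A.7}$$

**Lemma A.3.** *Let $G_j=\exp(6\mathcal E+4\sqrt{j\mathcal E})$. For $1\le j<H$, both $\|u_j\|$ and $\|v_j\|$ lie in $[1/G_j,G_j]$.*

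*Proof.* These norms are $N_je^{\mp\ell_j}$, and $N_j\ge e^{-\mathcal E}$. From $N_1e^{|\ell_1|}\le\sqrt2$ and (A.7), we get $|\ell_j|\le3\mathcal E+2\sqrt{j\mathcal E}$. It remains to prove $M_j\le12e^{2\sqrt{j\mathcal E}}$.

If $k\ge2$ and $t_k\ge0$, then $m_k\le\sqrt2X_{k-1}\le12$, by (A.4) and (A.6). Let $i\le j$ be the largest index with $i=1$ or $t_i\ge0$. Then $M_i\le12$, so we may assume $i<j$. Let $l\in[j,H-1]$ be maximal with $t_{i+1},\dots,t_l<0$. Then $X_l\ge\rho/12$. This follows from (A.2) if $l=H-1$, and otherwise from $\sqrt2X_l\ge m_{l+1}\ge N_{l+1}\ge\rho/8$.

Put $Z_k=M_k^2(1-s_k^2)$. For $i<k\le l$ we have $s_k\le t_k<0$, so
$$Z_k\le m_k^2(1-t_k^2)=\alpha_k\beta_kZ_{k-1}.$$
Also $Z_l\ge X_l^2$ and $Z_i\le144$. So the numbers $z_k=-\log(\alpha_k\beta_k)\ge0$, for $i<k\le l$, sum to at most $2\log(144/\rho)\le8\mathcal E$.

Finally, $M_k\le\max(\alpha_k,\beta_k)M_{k-1}$. Since $\alpha_k^2+\beta_k^2\le2$,
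$$\max(\alpha_k,\beta_k)^2\le1+\sqrt{1-\alpha_k^2\beta_k^2}\le e^{\sqrt{2z_k}}.$$
Cauchy–Schwarz completes the proof. ∎

Let $\varsigma_1(W)\ge\varsigma_2(W)$ be the two largest singular values of $W$. Fix a top right singular unit vector $e$ of $W_k$, and let $R_k=I-2ee^\top$. This reflection does not depend on the pair.

**Lemma A.4.** *Let $\kappa>0$. There are a constant $c_1\in(0,1/4]$ and a number $B=O(\mathcal E/\kappa^2)$ such that, for every separated pair, all but $B$ layers $k$ satisfy $2\le k<H$ and*
$$s_{k-1}>0,\qquad \varsigma_1(W_k)\varsigma_2(W_k)\le e^{-c_1\kappa},\qquad \Big\|\frac{v_{k-1}}{\|v_{k-1}\|}-R_k\frac{u_{k-1}}{\|u_{k-1}\|}\Big\|\le\frac1{128}.$$

We call these layers *regular* for the pair.

*Proof.* Fix a small constant $\zeta$, and sort the coordinates appearing in $\Sigma_{1,H-1}$. By Lemma A.2 and (A.6), only $O(\mathcal E/(\zeta\kappa)^2)$ sorted pairs have $J>r+\zeta^2\kappa^2$. Also $\sum_kd_k\le\mathcal E$. So all but $O(\mathcal E/(\zeta\kappa)^2)$ layers satisfy
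$$s_{k-1}=s_*(1+O(\zeta)),\qquad t_k=t_*(1+O(\zeta)),\qquad d_k\le\zeta^2\kappa .$$
Consider such a layer, and drop the index $k$. Each of $s_*$, $t_*$ and $t_*-s_*$ has order $\sqrt\kappa$. Hence $\alpha\ge(1+c\sqrt\kappa)\beta$. As $\alpha^2+\beta^2\ge1/2$, we get $\alpha^2-\beta^2\ge c_0\sqrt\kappa$, with $c_0>0$ independent of $\zeta$.

By (A.4), the numbers $\|Wp\|^2-\alpha^2$ and $\|Wq\|^2-\beta^2$ are nonnegative. Together with the squared Frobenius norm of $W$ on $\{p,q\}^\perp$, they sum to at most $r-re^{-2d}\le4d$. The identity $XY=2\|u\wedge v\|$, used before and after $W$, gives $\alpha\beta\le\|Wp\wedge Wq\|$. Thus
$$\langle Wp,Wq\rangle^2\le\|Wp\|^2\|Wq\|^2-\alpha^2\beta^2=O(d),$$
and consequently
$$\|W^\top W-\alpha^2pp^\top-\beta^2qq^\top\|_{\rm op}=O(\sqrt d)=O(\zeta\sqrt\kappa).$$

For small $\zeta$, Weyl's inequality gives $\varsigma_1^2-\varsigma_2^2\ge c_0\sqrt\kappa/2$. Since $\varsigma_1^2+\varsigma_2^2\le2$, the bound on $\varsigma_1\varsigma_2$ follows. Comparing the quadratic form $W^\top W$ at $e$ and at $p$ gives $1-\langle e,p\rangle^2=O(\zeta)$. The reflection $I-2pp^\top$ maps the direction of $u_{k-1}$ to that of $v_{k-1}$, so the last claim holds for small $\zeta$. ∎

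#### A.2.2 Reading the label at an early layer

Define
$$A(v,v')=\|v\|\operatorname{dist}(v',\mathbb R_+v)=\|v\|\|v'\|\,\omega,\qquad \omega=\sin\min\{\angle(v,v'),\pi/2\}.$$
This function is symmetric and is $\|v\|$-Lipschitz in $v'$. Applying $\sigma$ to both vectors does not increase it. We call the pair *acute* if $\langle v,v'\rangle\ge0$.

**Lemma A.5.** *Let $\|W\|_F^2\le2$, and let $v'=\lambda v+p$ with $\lambda\ge0$ and $p\perp v$. Then $\|\sigma(Wv')-\lambda\sigma(Wv)\|\le\sqrt2\|p\|$, and*
$$A(\sigma(Wv),\sigma(Wv'))\le\min\{1,\max(\varsigma_1\varsigma_2,2\omega)\}\,A(v,v').$$

*Proof.* The first claim follows from homogeneity and the Lipschitz property. Next, $A(Wv,Wv')\le\|Wv\|\|Wp\|\le\|v\|\|p\|$, by orthogonality and AM–GM. If $(Wv,Wv')$ is acute, $A$ is the ordinary area, which $W$ multiplies by at most $\varsigma_1\varsigma_2$. Otherwise, taking $v,v'$ to be unit vectors,
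$$\|Wv\|\|Wv'\|\le\tfrac12\|W(v-v')\|^2\le\|v-v'\|^2\le2\omega^2 .\qquad∎$$

**Lemma A.6.** *There are $1\le K<H$, $\Gamma\ge1$ and $b\in[0,1]$, independent of the network, with $\log(K\Gamma)=O(\mathcal X)$ and the following property. For every network satisfying A1, there are vectors $\phi_\pm$ of norm at most one such that*
$$g(x,y)=\langle\phi_y,h_K(x)\rangle-b\|h_K(x)\|$$
*satisfies the following for all $\|x\|\le1$.*

1. *If $g(x,y)>0$, then $yf(x)>0$.*
2. *If $yf(x)\ge\rho$, then $g(x,y)\ge1/\Gamma$, and $\|h_k(x)\|\in[1/\Gamma,\Gamma]$ for $1\le k\le K$.*

*Proof.* By A1, every point with $|f(x)|\ge\rho$ belongs to a separated pair, so Lemma A.3 applies to it. When $\kappa>0$, let $K_0=\lceil c_3\mathcal E/\kappa^2\rceil$, with $c_3$ a large constant chosen last.

If $\kappa=0$ or $H-1\le K_0$, take $K=H-1$, $\Gamma=G_K$, $b=0$ and $\phi_y=yW_H^\top/\sqrt2$. All claims then hold.

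Otherwise take $K=K_0$ and fix a separated pair $(u,v)$. Set
$$\phi_+=\frac{v_K}{\|v_K\|},\quad \phi_-=\frac{u_K}{\|u_K\|},\quad \vartheta=G_K^{-4}e^{-c_2\mathcal E/\kappa},\quad b=(1+\vartheta^2)^{-1/2},\quad \Gamma=\frac{8G_K}{\vartheta^2},$$
where $c_2$ is a large constant chosen before $c_3$. By symmetry, consider $y=+1$. Write $v'_k=h_k(x)$ and $A_k=A(v_k,v_k')$, and let $\omega_k$ be the corresponding sine.

*Proof of part 1.* The condition $g>0$ says that $(v_K,v'_K)$ is acute, with an angle whose tangent is below $\vartheta$. Let $\lambda_k=\langle v_k',v_k\rangle/\|v_k\|^2$, and rescale the trajectory $v'$ so that $\lambda_K=1$. Then $A_K\le G_K^2\vartheta$. Put $\bar A_k=G_K^2\vartheta\,e^{-c_1\kappa(k-K-B)}$. We have
$$\sum_{k\ge K}\bar A_kG_{k+1}^2\le G_K^4\vartheta\,e^{c_1\kappa B}\sum_{j\ge0}e^{-c_1\kappa j+8\sqrt{(j+1)\mathcal E}}\le\frac18 .$$
The last step uses $8\sqrt{(j+1)\mathcal E}\le c_1\kappa(j+1)/2+32\mathcal E/(c_1\kappa)$, and it determines $c_2$.

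We show by induction that, after layer $K$, the area $A_k$ never increases and shrinks by $e^{-c_1\kappa}$ at each regular layer, while $\lambda_k\ge1/2$. Suppose this holds up to $k$. Then $A_k\le\bar A_k$ and $\omega_k\le2A_kG_k^2\le1/4$. Lemma A.5 gives the claim for $A_{k+1}$. It also gives $|\lambda_{k+1}-\lambda_k|\le\sqrt2\bar A_kG_{k+1}^2$, and these increments sum to less than $1/2$.

The same increment bound holds at the linear output layer, with $v_H=f(x_+)\ge1/G_H$. Hence $\lambda_H>0$, which means $f(x)>0$.

*Proof of part 2.* Now $(u,v')$ is also a separated pair. Call a layer regular if it is regular for both pairs, so that at most $2B$ layers are irregular. At a regular layer $k$, Lemma A.4 gives $\omega_{k-1}\le1/64$. Lemma A.5 then gives $A_k\le e^{-c_1\kappa}A_{k-1}$.

Consider a run of irregular layers $i+1,\dots,j$, with $i\ge1$, followed by a regular layer. If $(v_k,v_k')$ is acute for all $i\le k<j$, then $A_j\le A_i$. Otherwise let $l$ be the first index in this range where it is not. Then $\|v_l\|\|v'_l\|=A_l\le A_i$. Since $s_j>0$, we have $N_j\le M_j\le X_j\le8N_l$, and so
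$$\|v_j\|\le8e^{|\ell_j-\ell_l|}\|v_l\|.$$
The same holds for $v'$, with its own parameters $\ell'_k$. Using $\omega_j\le1/64$, we get
$$A_j\le e^{|\ell_j-\ell_l|+|\ell'_j-\ell'_l|}A_i .$$
By (A.7), all these runs together multiply the area by at most $\exp(2\mathcal E+4\sqrt{2B\mathcal E})=e^{O(\mathcal E/\kappa)}$.

Choose $j\in[K-2B,K]$ such that layer $j+1$ is regular. Since $A_1\le2$,
$$A_j\le e^{-c_1\kappa K+O(\mathcal E/\kappa)}\le\frac{\vartheta}{4G_K^2}.$$
The second inequality holds for large $c_3$, because $\kappa K\ge c_3\mathcal E/\kappa$ while $\log G_K=O(\sqrt{c_3}\,\mathcal E/\kappa)$.

For $k\le K$, an area below $G_K^{-2}$ forces the pair to be acute. So the area cannot increase between $j$ and $K$, and $\omega_K\le\vartheta/4$. The cosine of the angle at layer $K$ is therefore at least $1-\vartheta^2/16$, while $b\le1-\vartheta^2/4$. Thus $g\ge\vartheta^2/(8G_K)=1/\Gamma$. ∎

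#### A.2.3 Compression

An *$\varepsilon$-trajectory* from $x$ is a sequence with $v_0=x$ and $\|v_k-\sigma(W_kv_{k-1})\|\le\varepsilon$.

**Lemma A.7.** *Let $v,v'$ be $\varepsilon$-trajectories of length at most $K$ from the same point of the unit ball. Suppose $\|v_k\|\in[1/G,G]$ for $k\ge1$, and $\varepsilon\le1/(52K^2G^5)$. Then $\|v_k'-v_k\|\le1/(4G)$ for all $k$.*

*Proof.* Write $v_k'=\lambda_kv_k+p_k$ with $p_k\perp v_k$, starting from $\lambda_0=1$ and $p_0=0$. We prove by induction that
$$A(v_k,v_k')\le4kG\varepsilon,\qquad |\lambda_k-1|\le9kKG^3\varepsilon .$$
These bounds imply $0<\lambda_k<2$ and $\|p_k\|\le4KG^2\varepsilon$. They also imply $\|v_k'-v_k\|\le13K^2G^4\varepsilon\le1/(4G)$.

By Lemma A.5, $\|v'_{k+1}-\lambda_kv_{k+1}\|\le\sqrt2\|p_k\|+3\varepsilon\le9KG^2\varepsilon$, which gives the step for $\lambda$. The exact layer does not increase $A$. The two perturbations add at most $\varepsilon(\|\sigma(W_{k+1}v_k')\|+\|v_{k+1}\|)\le4G\varepsilon$. ∎

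The next proof samples neurons by Maurey's method. Discarding the full-width matrices $U_k$ is the device of Shamir (2026); see also Daniely and Granot (2019). In the spirit of Nagarajan and Kolter (2019), we include the conditions for stability in the event being tested.

**Lemma A.8.** *There is a distribution $Q_0$ over tests $T(x,y)\in\{0,1\}$ with the following property. For every network satisfying A1, some $Q$ with ${\rm KL}(Q\|Q_0)\le e^{O(\mathcal X)}$ satisfies, for all $\|x\|\le1$,*
$$yf(x)\ge\rho\ \Rightarrow\ Q(T(x,y)=1)\ge\tfrac34,\qquad yf(x)\le0\ \Rightarrow\ Q(T(x,y)=1)\le\tfrac14 .$$

*Proof.* Take $K,\Gamma,b$ from Lemma A.6. Set $G=4\Gamma$, $\varepsilon=1/(52K^2G^5)$ and $L=\lceil(112K\Gamma/\varepsilon)^2\rceil$.

A test is specified by a network with $K$ hidden layers $\hat h_k$ of width $L$ and two outputs $\hat o_\pm$. It accepts when $\|\hat h_k\|\in[1/(2\Gamma),2\Gamma]$ for $1\le k\le K$, and $\hat o_y-b\|\hat h_K\|\ge1/(2\Gamma)$. Under $Q_0$, its weights are independent $\mathcal N(0,1/L)$ variables.

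*Construction of $Q$.* Let $V_k=W_{k+1}$ for $k<K$, and let $V_K$ have rows $\phi_\pm$. Start with $U_1=W_1$. Given $U_k$ with $\|U_k\|_F^2\le4$, choose a probability vector with
$$\pi_j\ge\|{\rm row}_jU_k\|^2/8+\|{\rm col}_jV_k\|^2/4,$$
and draw $j_1,\dots,j_L$ independently from it. Let $\hat W_k$ have rows ${\rm row}_{j_i}U_k/\sqrt{L\pi_{j_i}}$, and let $U_{k+1}$ have columns ${\rm col}_{j_i}V_k/\sqrt{L\pi_{j_i}}$. Then $\|\hat W_k\|_F^2\le8$ and $\|U_{k+1}\|_F^2\le4$.

We use the convention that each hidden preactivation of a test is divided by $\sqrt L$. The test drawn from $Q$ has weights $\sqrt L\,\hat W_1,\dots,\sqrt L\,\hat W_K,U_{K+1}$, each entry perturbed by independent $\mathcal N(0,1/L)$ noise. Given the sampled indices, its law is Gaussian. By convexity,
$${\rm KL}(Q\|Q_0)\le\tfrac L2(8KL+4)=e^{O(\mathcal X)} .$$

*Error estimates.* Fix $x$. Put $\hat h_0=v'_0=x$ and $v_k'=\sigma(U_k\hat h_{k-1})$. Condition on the earlier layers, and write $\beta=\|\hat h_{k-1}\|$ and $h^\circ=\sigma(\hat W_k\hat h_{k-1})$. We use three facts.

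- The noise gives $\mathbb E\|\hat h_k-h^\circ\|^2\le\beta^2/L$.
- $U_{k+1}h^\circ$ is an average of $L$ independent vectors with mean $V_kv_k'$ and norm at most $2\sqrt8\beta$.
- $\|h^\circ\|^2$ is an average of $L$ independent variables in $[0,8\beta^2]$ with mean $\|v_k'\|^2$. Its variance is at most $8\beta^2\|v_k'\|^2/L$, so $\mathbb E\big|\|h^\circ\|-\|v_k'\|\big|\le\sqrt{8/L}\,\beta$.

It follows that
$$\mathbb E\|U_{k+1}\hat h_k-V_kv_k'\|\le8\beta/\sqrt L,\qquad \mathbb E\big|\|\hat h_k\|-\|v_k'\|\big|\le4\beta/\sqrt L .$$
The output noise has conditional mean norm at most $2\|\hat h_K\|/\sqrt L$.

Divide each of these $2K+1$ errors by the hidden norm appearing in its bound, with $0/0=0$. The expected sum is at most $14K/\sqrt L$. So on an event of probability at least $3/4$, every ratio is at most $\varepsilon/(2\Gamma)$. We work on this event. Each error is then at most $\varepsilon$ whenever the corresponding hidden norm is at most $2\Gamma$.

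*The two implications.* Suppose $yf(x)\ge\rho$. If $\|\hat h_i\|\le2\Gamma$ for $i<k$, then $v_0',\dots,v_k'$ is an $\varepsilon$-trajectory. Lemma A.7, with the true trajectory as reference, gives $\|v_k'-h_k\|\le1/(16\Gamma)$. Hence $\|\hat h_k\|\in[1/(2\Gamma),2\Gamma]$. By induction all norm checks pass, and
$$\big|\hat o_y-b\|\hat h_K\|-g(x,y)\big|\le\frac2{16\Gamma}+3\varepsilon<\frac1{2\Gamma}. \tag{A.8}$$
Thus the test accepts.

Conversely, suppose the test accepts. Then $v'$ is an $\varepsilon$-trajectory with norms in $[1/G,G]$. Lemma A.7, now with $v'$ as reference, again gives (A.8). So $g(x,y)>0$, and therefore $yf(x)>0$. ∎

#### A.2.4 Proof of Theorem 1

For a class $\mathcal G$ of $[0,1]$-valued losses, put
$$Z=\sup_{G\in\mathcal G}\sum_{i=1}^n\big(\mathbb E_{P_t}G-\eta(x_i)G(x_i,y_i)\big).$$
Let $Z^{(i)}$ be its value when the $i$-th observation is replaced by an independent copy $(x_i',y_i')$. Corollary 3 of Boucheron et al. (2003) states that if $\sum_i\mathbb E[(Z-Z^{(i)})_+^2\mid\text{sample}]\le V$ almost surely, then $\mathbb P(Z>\mathbb EZ+u)\le e^{-u^2/(4V)}$. Here $Z-Z^{(i)}\le\eta(x_i')$, so we may take $V=n(1+D)$. With probability at least $1-\delta$,
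$$Z\le\mathbb EZ+2\sqrt{n(1+D)\log(1/\delta)}. \tag{A.9}$$

Fix $\rho$, and let $\mathsf k=e^{O(\mathcal X)}$ be the divergence bound of Lemma A.8. Put $q_Q(x,y)=Q(T(x,y)=0)$. Let $\mathcal G$ consist of the functions $2q_Q-\frac12$, clipped to $[0,1]$, over all $Q$ with ${\rm KL}(Q\|Q_0)\le\mathsf k$. This family of measures is separable in total variation, so $Z$ is measurable. For every network satisfying A1, some $G\in\mathcal G$ obeys
$$\mathbf I(yf\le0)\le G\le\mathbf I(yf<\rho). \tag{A.10}$$

Write $\eta_i=\eta(x_i)$, and let $\epsilon_i$ be independent random signs. As in Kakade et al. (2008), the variational formula for KL and Jensen's inequality give
$$\mathbb E_\epsilon\sup_Q\sum_i\epsilon_i\eta_iq_Q(x_i,y_i)\le\inf_{u>0}\Big(\frac{\mathsf k}u+\frac u2\sum_i\eta_i^2\Big)=\sqrt{2\mathsf k\sum_i\eta_i^2}.$$
Symmetrization and coordinatewise contraction yield $\mathbb EZ\le4\sqrt{2\mathsf k\,n(1+D)}$. With (A.9) and (A.10), this gives the first entry of the minimum.

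For the second entry, use the losses $1-yf/\rho$ clipped to $[0,1]$, which also satisfy (A.10). Theorem 1 of Golowich et al. (2018) gives, over all networks with $\|W_k\|_F^2\le r$,
$$\mathbb E_\epsilon\sup_f\sum_i\epsilon_if(z_i)\le(\sqrt{2H\log2}+1)\,r^{H/2}\sqrt{\sum_i\|z_i\|^2}.$$
Taking $z_i=\eta_ix_i$, we get $\mathbb EZ=O\big(\sqrt H\,r^{H/2}\rho^{-1}\sqrt{n(1+D)}\big)$.

Finally, apply both bounds at $\rho_j=8e^{-j}$ for every integer $j\ge2$, each with failure probability $2^{-j-1}\delta$. Given $\rho$, use $j=\lceil\mathcal E\rceil\le2\mathcal E$. Then $\rho/e\le\rho_j\le\rho$, so A1 still holds and (I) does not increase. The extra term $2\sqrt{j+1}$ is absorbed by either entry of the minimum. ∎

### A.3 Supplementary material for Section 4.2

#### A.3.1 Proof of Theorem 2

Take $\rho_1$ small enough that $\mathcal E\ge3$. Define
$$p=\Big\lfloor\min\Big\{\frac H2-3,\ \frac{4\mathcal E}{3\kappa^2}\Big\}\Big\rfloor\ge1,$$
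choose $z>0$ with $(\cosh 2z)^p=e^{\mathcal E/3}$, and let $L=\lfloor e^{4pz}\rfloor$. From $\cosh u\le\min(e^u,e^{u^2/2})$ we get
$$2pz\ge\max\{\mathcal E/3,\sqrt{2p\mathcal E/3}\}\ge c'\mathcal X .$$

*The network.* Let $e_+,e_-,e_1,\dots,e_L$ be orthonormal. The support consists of $e_-$, labeled $-1$, and of $e_+$ and the points $\xi_i=(e_++e_i)/\sqrt2$, labeled $+1$. The vector $(e_+-e_-)/\sqrt2$ separates it with margin $1/2$.

For $\mathcal U\subseteq\{1,\dots,L\}$, let the first layer compute
$$F_1=\sqrt2\langle e_+,x\rangle,\qquad F_2=\Big\langle e_-+\sqrt{2/L}\sum_{i\in\mathcal U}e_i,\ x\Big\rangle .$$
Both are nonnegative on the support. Follow this layer by:

1. $p$ layers ${\rm diag}(e^{-z},e^z)$;
2. two layers mapping $(u,v)$ to $(u,v,\sigma(u-v))$ and then to $((u-v)_+,v)$, using $\sigma(w)-aw=(1-a)w_+$;
3. $p$ layers ${\rm diag}(e^z,e^{-z})$, and the output row $(1,-1)$.

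On the support, this network computes $(F_1-e^{2pz}F_2)_+-F_2$. It is negative at $\xi_i$ for $i\in\mathcal U$, and it has margin at least one at every other point.

Its depth is $2p+4\le H-2$, and its product of Frobenius norms is $O((2\cosh2z)^p)$. Extend it to depth $H$ as in Appendix A.1.3. Since $\log(2/r)\le\kappa^2/4$, the product becomes
$$O\big(r^{H/2}(2/r)^p(\cosh2z)^p\big)=O\big(r^{H/2}e^{2\mathcal E/3}\big),$$
which is at most $r^{H/2}/\rho$ for small $\rho_1$. After equalizing the layer norms, the network satisfies A1 and has relative margin $\rho$ outside $\{\xi_i:i\in\mathcal U\}$.

*The distributions.* We use rare points, as in Ehrenfeucht et al. (1989). Let $P_s$ spread mass $q=\min\{1/2,L/(8n)\}$ uniformly over the $\xi_i$, and split the rest equally between $e_\pm$. Define $P_t$ in the same way with $q'=\min\{1/2,\ q+\sqrt{D_0q/2}\}$. Then $D=(q'-q)^2/(q(1-q))\le D_0$.

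Let $\mathcal U$ index the unobserved $\xi_i$. By Markov's inequality, $|\mathcal U|\ge L/2$ with probability at least $3/4$. The corresponding network has ${\rm (I)}=0$ and target error at least $q'/2$. Since $L\ge e^{2c'\mathcal X}/2$, the theorem follows after decreasing $c'$. ∎

#### A.3.2 The confidence term

Consider the points $e_+,e_-,e_1$, labeled $+1,-1,+1$, and the network $\sigma(\langle e_+,x\rangle)-\sigma(\langle e_-,x\rangle)$ with $\gamma=1/4$. Give $e_1$ source mass $\log(1/\delta)/(2n)$ and target mass $1/2$, and split the remaining mass equally. For large $n$, we have $1+D\le n/\log(1/\delta)$, and $e_1$ is unobserved with probability greater than $\delta$.

On that event ${\rm (I)}=0$ and the target error is $1/2$, while ${\rm (II)}=O(1/\sqrt{\log(1/\delta)})$. Fix a small $\delta$ and let $n\to\infty$. This shows that the bound fails with any confidence term that is independent of $D$ and tends to zero with $n$.
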